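# Wireless Max–Min Utility Fairness Without Perron–Frobenius Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies the max–min utility problem of Zheng, Hong, Tan, Hsieh and Lee, in which $L$ users with continuous competitive utilities share general monotonic constraints. Their convergence theorem requires a mapping built from the utilities to satisfy two conditions from nonlinear Perron–Frobenius theory. We remove both conditions. Whenever an optimal solution exists, a parameter-free algorithm that only compares utility values converges to it. After $N$ evaluations of individual utilities, with $N$ above an explicit threshold, its error is at most that caused by lowering one user's optimal log-power by $\exp(-N/(500L^2))$. For Lipschitz utilities, the optimality gap therefore decays geometrically with a factor that depends only on $L$. Conversely, for $L\ge256$ and $\varepsilon\le1/(12L)$, every randomized algorithm needs $\Omega(L^2\log(1/\varepsilon)/\log L)$ evaluations to reach relative accuracy $\varepsilon$, even when the two conditions hold. These bounds count utility evaluations only. A second algorithm, which relies on a recent unrefereed theorem on contractions, runs in polynomial time.**

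***Index Terms*— Max–min fairness, power control, nonlinear Perron–Frobenius theory, oracle complexity.**

## I. Introduction

A wireless link that raises its transmit power gains at the expense of its neighbors. Max–min fairness resolves this conflict in favor of the worst-off user. The resulting problem is usually nonconvex, since link utilities, amplifier costs and outage constraints are all nonlinear in the powers.

In [1], Zheng *et al.* treated competitive utilities and general monotonic constraints in one framework. Their main theorem [1, Thm. 3] shows that a normalized fixed-point iteration converges to the optimum if the mapping $T_i(\mathbf p)=p_i/u_i(\mathbf p)$ satisfies two conditions of Krause [2]. Related results cover standard interference mappings [3], [4], concave mappings [5]–[7], and other order-preserving mappings [8]. All of them restrict how steeply a utility may respond to power. Moreover, the convergence factor of the iteration can be arbitrarily close to one, even with two users.

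In [9], Chen, Li and Yannakakis found approximate fixed points of maximum-norm contractions with $O(L\log(1/\varepsilon))$ evaluations of the whole mapping, whatever the contraction factor. A polynomial-time algorithm due to OpenAI is presented in [10]. In [11], a lower bound of $\Omega(L\log(1/\varepsilon)/\log L)$ such evaluations was proved at high accuracy. These results concern nonexpansive mappings. A general competitive utility does not make $\mathbf T$ nonexpansive, and it comes with no modulus of continuity that would limit a search for the optimal utility level.

In this work, we keep the two modeling assumptions of [1] and impose nothing on $\mathbf T$. We obtain three results.

1) If an optimum exists, it is unique and a comparison-based algorithm converges to it. Accuracy $\varepsilon$, measured as a back-off in log-power, costs $O(L^2\log(LD/\varepsilon))$ evaluations of individual utilities, where $D\ge1$ bounds the initial distance (Theorems 3 and 4). Thus the order of cost that [9] achieves for nonexpansive mappings suffices for all competitive utilities.
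2) Given the theorem in [10], the same accuracy is attainable in polynomial time, with a larger number of evaluations (Theorem 5).
3) For $L\ge256$, $\varepsilon\le1/(12L)$ and $D=1$, our evaluation count is optimal within a factor $O(\log L)$, even among randomized algorithms and under Krause's conditions (Theorem 6). Unlike the bound in [11], this bound counts single coordinates, which gains a factor $L$, and it holds for order-preserving mappings.

The strategy of shrinking a candidate set at balanced points comes from [9]. Balanced points arise as convex minimizers in [10] and [12], and coordinatewise threshold tests are combined with discounting in [13]. The new steps in our upper bound are a pair of probes that bypasses the unknown utility level, and a power back-off that creates a margin without any modulus of continuity.

Section II recalls the fixed-point results that we use or compare with. Section III develops the algorithm and the lower bound, Section IV gives two examples, and Section V concludes. Proofs are deferred to the Appendix.

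Notations: The relations $\le$ and $<$ between vectors hold in every entry. Products, ratios, exponentials and logarithms of vectors are entrywise. We write $\mathbf 1$ for the all-one vector, $\mathbf e_i$ for a unit vector, and $\max\mathbf x$, $\min\mathbf x$ for the extreme entries. We put $\|\mathbf x\|=\max\mathbf x-\min\mathbf x$, so that $d(\mathbf p,\mathbf q)=\|\ln(\mathbf p/\mathbf q)\|$ is Hilbert's projective metric.

## II. Brief Review of Nonlinear Perron–Frobenius Theory and Contraction Methods

The framework of [1] rests on the following theorem.

**Theorem 1 [2]:** Let $\beta:\mathbb R_+^L\to\mathbb R_+$ be monotone, positively homogeneous and not identically zero, and let $\mathcal U=\{\mathbf p:\beta(\mathbf p)=1\}$. Suppose that $\mathbf T:\mathbb R_+^L\to\mathbb R_+^L$ satisfies the following conditions.

(i) On $\mathcal U$, the mapping $\mathbf T$ lies between two positive vectors.

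(ii) For $\mathbf p,\mathbf q\in\mathcal U$ and $0\le a\le1$, the relation $a\mathbf p\le\mathbf q$ implies $a\mathbf T(\mathbf p)\le\mathbf T(\mathbf q)$, strictly if $a<1$.

Then $\mathbf T$ has exactly one eigenvector in $\mathcal U$. The iteration
$$\mathbf p\leftarrow\mathbf T(\mathbf p)/\beta(\mathbf T(\mathbf p))\tag{1}$$
converges to it from every start with $\beta(\mathbf T(\mathbf p))>0$.

Condition (ii) makes $\mathbf T$ nonexpansive on $\mathcal U$ in logarithmic coordinates. This links (1) to the contraction methods of [9] and [10]. The next result has not been refereed, and we use it only for Theorem 5.

**Theorem 2 [10, Thm. 4.1]:** Let $\mathbf f:[0,1]^L\to[0,1]^L$ contract the maximum norm by a factor $1-\kappa$, and suppose that an oracle evaluates it exactly at rational points. A point with $\|\mathbf f(\mathbf y)-\mathbf y\|_\infty\le\delta$ can be found in time polynomial in $L$, $\log(1/\kappa)$ and $\log(1/\delta)$.

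## III. Max–Min Utility Optimization With Arbitrary Competitive Utilities

### A. Problem Formulation

Consider $L\ge2$ users, and let $u_i,g_k:\mathbb R_+^L\to\mathbb R_+$ be continuous. The problem is
$$\underset{\mathbf p\ge\mathbf 0}{\text{maximize}}\ \ \min_i u_i(\mathbf p)\quad\text{subject to}\quad g_k(\mathbf p)\le\bar g_k,\ \ k=1,\dots,M.\tag{2}$$
The two assumptions of [1] are in force throughout.

**Assumption 1 (Competitive Utilities):** Each $u_i$ vanishes exactly where $p_i=0$. It is strictly increasing in $p_i$. Where $p_i>0$, it is strictly decreasing in every other power, and $u_i(a\mathbf p)>u_i(\mathbf p)$ for $a>1$.

**Assumption 2 (Monotonic Constraints):** Each $g_k$ is nondecreasing, and it increases strictly when all powers do. Some positive vector is feasible. Every positive vector has a positive multiple at which $g_k\ge\bar g_k$ for some $k$.

For $\mathbf p>\mathbf 0$, let $\beta(\mathbf p)$ be the least $b>0$ for which $\mathbf p/b$ is feasible. By [1, Lemma 2], this scale is positive, monotone and homogeneous. It is therefore continuous on positive vectors. We take $\beta$ as available exactly, and we call the computation of one number $u_i(\mathbf p)$ an *evaluation*.

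By [1, Lemmas 1 and 3], an optimal solution $\mathbf p^*$ with value $\tau^*$ solves the conditional eigenvalue problem
$$\mathbf p>\mathbf 0,\qquad\beta(\mathbf p)=1,\qquad\mathbf p=\tau\,\mathbf T(\mathbf p),\qquad\text{where } T_i(\mathbf p)=p_i/u_i(\mathbf p).\tag{3}$$
In particular, all utilities equal $\tau^*$ at $\mathbf p^*$. The main theorem of [1] applies Theorem 1 to this mapping. Each step of (1) then costs $L$ evaluations.

Since a utility may be arbitrarily steep, we measure accuracy in terms of power. Let $u_i(\mathbf p;a)$ be the utility of user $i$ after $p_i$ alone is multiplied by $a\ge0$, and define
$$\tau_\varepsilon(\mathbf q)=\min_i u_i(\mathbf q;e^{-\varepsilon}).\tag{4}$$
If $\mathbf T$ is order-preserving, then $\tau_\varepsilon(\mathbf q)\ge e^{-\varepsilon}\min_iu_i(\mathbf q)$, so $\varepsilon$ also bounds the relative loss in utility.

### B. General Solution

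The following comparison principle takes the place of condition (ii). Its proof is in Appendix A.

**Lemma 1:** Let $\mathbf p,\mathbf q>\mathbf 0$ with $\beta(\mathbf p)=1\ge\beta(\mathbf q)$. Suppose that $p_i/q_i\ge e^{-s}\max(\mathbf p/\mathbf q)$ and $ae^{-s}\ge b\ge0$. Then $u_i(\mathbf p;a)\ge u_i(\mathbf q;b)$, strictly if $ae^{-s}>b$.

Fix an initial vector $\mathbf p(0)>\mathbf 0$, a range $D\ge1$ and an accuracy $0<\varepsilon\le1$. Put
$$R=2LD,\qquad\gamma=\frac{\varepsilon}{2L},\qquad\rho=\frac{\gamma^2}{8LR^2}.$$
Let $\mathcal H=\{\mathbf x:\mathbf 1^\top\mathbf x=1\}$ and $\mathcal S=\{\mathbf x\in\mathcal H:\mathbf x\ge\mathbf 0\}$. Volumes are taken in $\mathcal H$.

**Definition 1:** For $\mathbf x\in\mathcal H$, the power vector and the *probe values* are
$$\mathbf P(\mathbf x)=\frac{\mathbf p(0)e^{R\mathbf x}}{\beta(\mathbf p(0)e^{R\mathbf x})},\qquad v_i(\mathbf x)=u_i\big(\mathbf P(\mathbf x);w(x_i)\big).\tag{5}$$
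Here $w(s)=(s/2)^\gamma$ on $[0,2]$, with $w(s)=0$ for $s<0$ and $w(s)=1$ for $s>2$. The *sectors* at $\mathbf x$ are
$$\mathcal S_i^+(\mathbf x)=\{\mathbf y\in\mathcal S:x_i-y_i=\max(\mathbf x-\mathbf y)\},$$
$$\mathcal S_i^-(\mathbf x)=\{\mathbf y\in\mathcal S:x_i-y_i=\min(\mathbf x-\mathbf y)\}.$$

Each user is thus evaluated with its own power backed off, by an amount that decreases as its coordinate grows. The next lemma shows that this gives a margin that does not depend on the utilities. It is proved in Appendix B.

**Lemma 2:** There are $\mathbf z\in\mathcal S$ and $\lambda>0$ with the following properties.

1) $\lambda\ge\tau_\varepsilon(\mathbf q)$ for every feasible $\mathbf q>\mathbf 0$ with $d(\mathbf q,\mathbf p(0))\le D$.
2) If $\mathbf x\in\mathcal H$ satisfies $\min_iu_i(\mathbf P(\mathbf x))<\lambda$, then for all $i$ and all $\mathbf y$ with $\|\mathbf y-\mathbf z\|\le\rho$,
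$$\mathbf y\in\mathcal S_i^+(\mathbf x)\Rightarrow v_i(\mathbf x)>\lambda,\qquad\mathbf y\in\mathcal S_i^-(\mathbf x)\Rightarrow v_i(\mathbf x)<\lambda.\tag{6}$$

**Definition 2:** Let $\mathcal A,\mathcal B\subseteq\mathcal S$ have positive volume. A point $\mathbf x\in\mathcal H$ is *balanced* for $(\mathcal A,\mathcal B)$ if
$$\frac{\operatorname{vol}(\mathcal A\cap\mathcal S_i^+(\mathbf x))}{\operatorname{vol}\mathcal A}=\frac{\operatorname{vol}(\mathcal B\cap\mathcal S_i^-(\mathbf x))}{\operatorname{vol}\mathcal B},\qquad i=1,\dots,L.\tag{7}$$

**Lemma 3:** Let $\mathbf a$ and $\mathbf b$ be uniform on $\mathcal A$ and $\mathcal B$. The convex function $\Psi(\mathbf x)=\mathbb E\max(\mathbf x-\mathbf a)-\mathbb E\min(\mathbf x-\mathbf b)$ has a minimizer on $\mathcal H$, and every minimizer is balanced for $(\mathcal A,\mathcal B)$.

Appendix C contains the proof. If $\lambda$ were known, (6) and (7) would let one probe discard half of the candidates for $\mathbf z$. Since $\lambda$ is unknown, Algorithm 1 uses two probes. The first yields a level $\theta$ such that at least half of the candidates imply $\lambda>\theta$ and at least half imply $\lambda<\theta$. The second tests these two groups against each other.

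---

**Algorithm 1** Max–Min Utility Optimization by Median Cuts

1) Set $\mathcal C\leftarrow\mathcal S$.
2) Take $\mathbf x$ balanced for $(\mathcal C,\mathcal C)$. Let $\theta$ be a weighted median among $v_1(\mathbf x),\dots,v_L(\mathbf x)$, with weights $\operatorname{vol}(\mathcal C\cap\mathcal S_i^+(\mathbf x))$.
3) Form the groups
$$\mathcal A=\mathcal C\cap\bigcup_{i:\,v_i(\mathbf x)\ge\theta}\mathcal S_i^-(\mathbf x),\qquad\mathcal B=\mathcal C\cap\bigcup_{i:\,v_i(\mathbf x)\le\theta}\mathcal S_i^+(\mathbf x).$$
4) Take $\mathbf x'$ balanced for $(\mathcal A,\mathcal B)$. For each $i$, delete from $\mathcal C$ the set $\mathcal A\cap\mathcal S_i^+(\mathbf x')$ if $v_i(\mathbf x')\le\theta$, and the set $\mathcal B\cap\mathcal S_i^-(\mathbf x')$ otherwise.
5) Evaluate all utilities at $\mathbf P(\mathbf x)$ and $\mathbf P(\mathbf x')$. Among all such vectors so far, keep one, $\hat{\mathbf p}$, with the largest minimum utility.
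6) Perform Steps 2–5 a total of $n=\lceil7L\ln(12L^3D/\varepsilon)\rceil$ times, stopping early if $\operatorname{vol}\mathcal C=0$.

---

**Theorem 3:** Under Assumptions 1 and 2, Algorithm 1 uses at most $4Ln$ evaluations and returns a feasible $\hat{\mathbf p}$ such that
$$\min_iu_i(\hat{\mathbf p})\ge\tau_\varepsilon(\mathbf q)\quad\text{for every feasible }\mathbf q>\mathbf 0\text{ with }d(\mathbf q,\mathbf p(0))\le D.\tag{8}$$

The proof is in Appendix D. To remove the parameters, run Algorithm 1 with $D=B$ and $\varepsilon=1/B$, starting from $B=4L^2$ and squaring $B$ after each run. Let $\hat{\mathbf p}_N$ be the best output of the runs completed within $N$ evaluations. Our main result follows.

**Theorem 4:** Let Assumptions 1 and 2 hold, and suppose that (2) has an optimal solution $\mathbf p^*$. Then, for every $\mathbf p(0)>\mathbf 0$:

(a) The vector $\mathbf p^*$ is the only optimal solution of (2) and the only solution of (3).

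(b) For all $N\ge500L^2\ln\max\{4L^2,\,d(\mathbf p^*,\mathbf p(0))\}$,
$$\min_iu_i(\hat{\mathbf p}_N)\ge\tau_{\varepsilon_N}(\mathbf p^*),\qquad\varepsilon_N=\exp\Big(-\frac{N}{500L^2}\Big).\tag{9}$$

(c) The vectors $\hat{\mathbf p}_N$ converge to $\mathbf p^*$.

An optimum exists when the feasible set is bounded, and also under the hypotheses of [1, Thm. 3]. Theorem 4 therefore covers every instance of that theorem. Under mild regularity, (9) gives ordinary geometric convergence.

**Corollary 1:** In the setting of Theorem 4:

1) If $\mathbf T$ is order-preserving, or the utilities are Lipschitz near $\mathbf p^*$, then $\tau^*-\min_iu_i(\hat{\mathbf p}_N)=O(\varepsilon_N)$.
2) If $\mathbf T$ is concave, or the utilities are differentiable at $\mathbf p^*$ with $\partial u_i/\partial p_j<0$ for all $j\ne i$, then $d(\hat{\mathbf p}_N,\mathbf p^*)=O(\varepsilon_N)$.

The implied constants depend on the instance, but the convergence factor does not. Both results are proved in Appendix E.

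### C. Computation in Polynomial Time

We do not know how to compute the balanced points of Algorithm 1 efficiently. A different algorithm attains (8) in polynomial time, at the price of more evaluations. It combines Theorem 2 with the parametric search of Megiddo [14], as described in Appendix F.

**Theorem 5:** Under Assumptions 1 and 2, and given Theorem 2, a feasible vector satisfying (8) can be found in time polynomial in $L$ and $\log(2D/\varepsilon)$. Here, forming and scaling a power vector, evaluating a utility, and comparing two utility values each count as one operation.

### D. Lower Bound on the Number of Evaluations

An algorithm might try to save work by evaluating only a few users at each power vector. The next theorem shows that no strategy saves more than a logarithmic factor. The algorithm may evaluate any user at any $\mathbf p\ge\mathbf 0$, and it receives exact values.

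**Theorem 6:** Let $L\ge256$ and $0<\varepsilon\le1/(12L)$. Consider a randomized algorithm that outputs $\hat{\mathbf p}$ after at most
$$\frac{L^2}{500}\left\lfloor\frac{\ln(1/(6\varepsilon))}{\ln(2L)}\right\rfloor$$
evaluations. There is an instance with the single constraint $\mathbf 1^\top\mathbf p\le1$ that has the following properties.

1) Assumptions 1 and 2 hold, and $\mathbf T$ is order-preserving and satisfies (i) and (ii).
2) For some feasible $\mathbf q>\mathbf 0$ with $d(\mathbf q,\mathbf 1)\le1$, with probability at least $0.99$,
$$\min_iu_i(\hat{\mathbf p})<e^{-\varepsilon}\min_iu_i(\mathbf q).$$

Such an output has value below $e^{-\varepsilon}\tau^*$, and it violates (8) for $\mathbf p(0)=\mathbf 1$ and $D=1$. The proof, in Appendix G, hides a chain of users that must be discovered in order. It uses nested scales, as in the classical lower bounds of [15], and it hides information by clipping, as does [11].

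## IV. Case Studies

Both examples have two users and the constraint $p_1+p_2\le1$. We put $\mathsf{SINR}_i=p_i/(p_j+\eta)$, where $j\ne i$ and $\eta>0$. In both, the optimum is $(1/2,1/2)$.

### A. Case Study I: Steep Utilities

Let $u_i=\mathsf{SINR}_i^2$, which satisfies Assumption 1. With $s=\ln(p_1/p_2)$, iteration (1) becomes
$$s\leftarrow-s-2\ln\frac{p_1+\eta}{p_2+\eta}.$$
The logarithm has the sign of $s$. Hence $|s|$ increases at every step, and (1) fails to converge from every positive start with $p_1\ne p_2$. Corollary 1 gives geometric convergence of $\hat{\mathbf p}_N$.

### B. Case Study II: Interference-Limited Links

Let $u_i=\mathsf{SINR}_i$, so that $\mathbf T$ is affine and [1, Thm. 3] applies. On $p_1+p_2=1$, each step of (1) multiplies $p_1-1/2$ by $-1/(1+2\eta)$. The number of steps needed for a fixed accuracy is thus unbounded as $\eta\to0$. The count in Theorem 3 does not involve $\eta$.

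## V. Conclusion

Competitive utilities, monotonic constraints and the existence of an optimum suffice for global convergence, with a back-off error that decays geometrically in the number of evaluations. For large networks at high accuracy, the evaluation count is optimal within a factor $O(\log L)$. Closing this gap remains open, as does attaining the same count in polynomial time. Our lower bound does not address the subclass of concave mappings.

## Appendix

### A. Proof of Lemma 1

Let $c=\max(\mathbf p/\mathbf q)$. Since $1=\beta(\mathbf p)\le c\beta(\mathbf q)$, we have $c\ge1$. The case $b=0$ is immediate, because $u_i$ vanishes exactly where $p_i=0$.

For $b>0$, we have $ap_i\ge bcq_i$ and $p_j\le cq_j$ for $j\neq i$. Assumption 1 gives
$$u_i(\mathbf p;a)\ge u_i(c\mathbf q;b)\ge u_i(\mathbf q;b).$$
If $ae^{-s}>b$, then $ap_i>bcq_i$ and the first inequality is strict. ∎

### B. Proof of Lemma 2

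Let $\mathbf z$ maximize the continuous function $\min_iv_i$ on $\mathcal S$, and let $\lambda$ be the maximum. This function is positive at positive points and zero at the other points of $\mathcal S$. Hence $\lambda>0$ and $\mathbf z>\mathbf 0$.

We claim that $v_i(\mathbf z)=\lambda$ for all $i$. Suppose that $v_k(\mathbf z)>\lambda$, and put $\mathbf z'=\mathbf z-t\mathbf e_k+(t/L)\mathbf 1$ for a small $t>0$. Every $i\ne k$ maximizes $\mathbf z'-\mathbf z$ and has $w(z_i')>w(z_i)$. Lemma 1 with $s=0$ gives $v_i(\mathbf z')>\lambda$. By continuity, $v_k(\mathbf z')>\lambda$ as well, which contradicts maximality.

1) Let $\boldsymbol\xi=\ln(\mathbf q/\mathbf p(0))$ have mean $\bar\xi$, and put $\mathbf x=\mathbf 1/L+(\boldsymbol\xi-\bar\xi\mathbf 1)/R$. Then $x_i\ge1/(2L)$, so $\mathbf x\in\mathcal S$ and $w(x_i)\ge(4L)^{-\gamma}\ge e^{-\varepsilon}$. Since $\mathbf P(\mathbf x)=\mathbf q/\beta(\mathbf q)$, Lemma 1 gives $\lambda\ge\min_iv_i(\mathbf x)\ge\tau_\varepsilon(\mathbf q)$.

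2) Put $\sigma=\gamma/(4LR)$. Then $\rho\le\sigma<1$ and $R\rho=\gamma\sigma/2$.

Suppose first that $\|\mathbf x-\mathbf z\|\le2L\sigma$. Then $d(\mathbf P(\mathbf x),\mathbf P(\mathbf z))\le\gamma/2$, and $w(z_i)\le2^{-\gamma}\le e^{-\gamma/2}$. Lemma 1 with $a=1$ and $s=\gamma/2$ gives $u_i(\mathbf P(\mathbf x))\ge\lambda$ for all $i$, contrary to the hypothesis.

Thus $\|\mathbf x-\mathbf z\|>2L\sigma$. The entries of $\mathbf x-\mathbf z$ sum to zero, so $\max(\mathbf x-\mathbf z)>2\sigma$ and $\min(\mathbf x-\mathbf z)<-2\sigma$.

If $\mathbf y\in\mathcal S_i^+(\mathbf x)$, then $x_i-z_i\ge\max(\mathbf x-\mathbf z)-\rho\ge\sigma$. Since $0<z_i\le1$,
$$w(x_i)\ge(1+\sigma)^\gamma w(z_i)>e^{R\rho}w(z_i).$$
Lemma 1 with $s=R\rho$ gives $v_i(\mathbf x)>v_i(\mathbf z)=\lambda$.

If $\mathbf y\in\mathcal S_i^-(\mathbf x)$, then $z_i-x_i\ge\max(\mathbf z-\mathbf x)-\rho\ge\sigma$, and
$$w(x_i)\le(1-\sigma)^\gamma w(z_i)<e^{-R\rho}w(z_i).$$
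Lemma 1 with the roles of $\mathbf x$ and $\mathbf z$ exchanged gives $v_i(\mathbf x)<\lambda$. ∎

### C. Proof of Lemma 3

The function $\Psi$ is continuous and satisfies $\Psi(\mathbf x)\ge\|\mathbf x\|-1$, so it has a minimizer on $\mathcal H$. Adding a multiple of $\mathbf 1$ leaves $\Psi$ unchanged. Hence every minimizer on $\mathcal H$ is a minimizer on $\mathbb R^L$.

For fixed $\mathbf x$, ties among the entries of $\mathbf x-\mathbf a$ or of $\mathbf x-\mathbf b$ have probability zero. By dominated convergence, $\partial\Psi/\partial x_i$ exists and equals the left side of (7) minus the right side. It vanishes at a minimizer. ∎

### D. Proof of Theorem 3

Each iteration uses $4L$ evaluations. Distinct sectors of the same sign overlap in null sets. By (7), the sets $\mathcal C\cap\mathcal S_i^+(\mathbf x)$ and $\mathcal C\cap\mathcal S_i^-(\mathbf x)$ have equal volume. The choice of $\theta$ therefore gives each of $\mathcal A$ and $\mathcal B$ at least half the volume of $\mathcal C$.

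By (7) at $\mathbf x'$, the fraction of $\mathcal A$ deleted by the first rule of Step 4 and the fraction of $\mathcal B$ deleted by the second sum to one. One of these fractions is at least $1/2$. Each iteration thus multiplies $\operatorname{vol}\mathcal C$ by at most $3/4$.

Take $\mathbf z$ and $\lambda$ from Lemma 2, and suppose that $\min_iu_i(\hat{\mathbf p})<\lambda$. Then (6) holds at every probe. Let $\mathbf y\in\mathcal S$ satisfy $\|\mathbf y-\mathbf z\|\le\rho$.

- If $\mathbf y\in\mathcal A$, then (6) at $\mathbf x$ gives $\theta<\lambda$. Deletion by the first rule would give $\lambda<v_i(\mathbf x')\le\theta$.
- If $\mathbf y\in\mathcal B$, then (6) at $\mathbf x$ gives $\theta>\lambda$. Deletion by the second rule would give $\lambda>v_i(\mathbf x')>\theta$.

Hence no such $\mathbf y$ is ever deleted. These points include the set $\mathbf z+(\rho/2)(\mathcal S-\mathbf z)$, so
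$$(3/4)^n\ge(\rho/2)^{L-1}.$$
However, $2/\rho=256L^5D^2/\varepsilon^2\le(12L^3D/\varepsilon)^2$ and $7\ln(4/3)>2$. The choice of $n$ therefore gives $(3/4)^n<(\rho/2)^L$, a contradiction. Thus $\min_iu_i(\hat{\mathbf p})\ge\lambda$, and Lemma 2 gives (8). ∎

### E. Proof of Theorem 4 and Corollary 1

Let $\mathbf p>\mathbf 0$ satisfy $\beta(\mathbf p)=1$, and put $\delta=d(\mathbf p,\mathbf p^*)$. Since both vectors have scale one, $\min(\mathbf p/\mathbf p^*)\le1\le\max(\mathbf p/\mathbf p^*)$. Consequently,
$$e^{-\delta}\mathbf p^*\le\mathbf p\le e^{\delta}\mathbf p^*.\tag{10}$$

Choose distinct indices $j$ and $i$ that minimize and maximize $\mathbf p/\mathbf p^*$, respectively, and put $c=p_j/p_j^*\le1$. The vector $\mathbf p/c$ dominates $\mathbf p^*+(e^\delta-1)p_i^*\mathbf e_i$ and agrees with it in entry $j$. Assumption 1 gives
$$\min_ku_k(\mathbf p)\le u_j(\mathbf p/c)\le\psi(\delta):=\max_{k\ne l}u_k\big(\mathbf p^*+(e^\delta-1)p_l^*\mathbf e_l\big).\tag{11}$$
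The function $\psi$ is strictly decreasing, and $\psi(0)=\tau^*$.

(a) By (10) and (11), every optimal solution equals $\mathbf p^*$. If $(\mathbf p,\tau)$ solves (3), then Lemma 1 at an index maximizing $\mathbf p/\mathbf p^*$ gives $\tau\ge\tau^*$. Hence $\mathbf p$ is optimal.

(b) Since $12L^3\le B^2$, the run with parameter $B$ has $n\le29L\ln B$. All runs up to and including it use fewer than $232L^2\ln B$ evaluations. For the stated $N$, the first run is therefore complete. If $B$ belongs to the last completed run, then $N<464L^2\ln B$. Hence $B\ge1/\varepsilon_N\ge d(\mathbf p^*,\mathbf p(0))$, and Theorem 3 gives (9).

(c) By continuity, $\tau_{\varepsilon_N}(\mathbf p^*)\to\tau^*$. Then (11) gives $d(\hat{\mathbf p}_N,\mathbf p^*)\to0$, and (10) gives convergence.

For the corollary, note that a positive concave mapping on the positive orthant is order-preserving. Each of the stated hypotheses thus gives $\tau^*-\tau_\varepsilon(\mathbf p^*)=O(\varepsilon)$, which proves part 1.

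In part 2, each function inside the maximum in (11) has a negative right derivative at $\delta=0$. For concave $\mathbf T$, this holds because $T_k$ is concave and strictly increasing in $p_l$. Thus $\tau^*-\psi(\delta)$ is at least a positive multiple of $\delta$ for small $\delta$. The claim follows from (9), (11) and part (c). ∎

### F. Proof of Theorem 5

Fix $\mathbf q$ as in (8), and write $\tau=\tau_\varepsilon(\mathbf q)$. The algorithm will use neither. Put $h=\varepsilon/5$ and $m=\lceil D/h\rceil+4$. For $\mathbf x\in\mathbb Z^L$, let $\phi_i(\mathbf x)$ be the value of $u_i$ at $\mathbf p(0)e^{h\mathbf x}$ scaled to $\beta=1$. By Lemma 1, $\phi_i(\mathbf x)\ge\phi_i(\mathbf y)$ whenever $i$ maximizes $\mathbf x-\mathbf y$.

*1) A threshold procedure:* Let $\Theta$ be an open or closed upper half-line. Define $G_i(\mathbf x)$ as the least $k\in\{0,\dots,m\}$ for which $\phi_i\in\Theta$ after $x_i$ is replaced by $k-4$. If there is no such $k$, put $G_i(\mathbf x)=m$. By the preceding comparison, $G_i$ is computable by bisection, $\mathbf G$ is order-preserving, and $\mathbf G(\mathbf x+\mathbf 1)\le\mathbf G(\mathbf x)+\mathbf 1$.

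Following Lovász [16], extend $\mathbf G$ to real arguments by $\mathbf G(\mathbf y)=\int_0^1\mathbf G(\lfloor\mathbf y+s\mathbf 1\rfloor)\,ds$. This is an average of at most $L+1$ grid values. The extension is order-preserving, and for $0\le t\le1$,
$$\mathbf G(\mathbf y+t\mathbf 1)-\mathbf G(\mathbf y)=\int_0^t\big[\mathbf G(\lfloor\mathbf y+s\mathbf 1\rfloor+\mathbf 1)-\mathbf G(\lfloor\mathbf y+s\mathbf 1\rfloor)\big]ds\le t\mathbf 1.$$
It is therefore nonexpansive in the maximum norm.

Let $\bar{\mathbf y}$ be the fixed point of $(1-1/m)\mathbf G$ on $[0,m]^L$. After rescaling, Theorem 2 finds $\mathbf y$ with residual at most $1/m$, so that $\|\mathbf y-\bar{\mathbf y}\|_\infty\le1$. The procedure outputs $\mathbf x=\lceil\mathbf y\rceil$.

We claim that if $\tau\in\Theta$, then $\phi_i(\mathbf x)\in\Theta$ for all $i$. Shift $\ln(\mathbf q/\mathbf p(0))$ to have minimum zero, divide it by $h$, and round down to obtain $\mathbf a\in\{0,\dots,m-4\}^L$. Lemma 1 with $s=5h$ gives $\phi_i(\mathbf a-4\mathbf e_i)\ge\tau$. Hence $\mathbf G(\mathbf a)\le\mathbf a$, and iterating the contraction from $\mathbf a$ shows that $\bar{\mathbf y}\le\mathbf a$. Now
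$$G_i(\mathbf x)\le G_i(\bar{\mathbf y})+2\le\bar y_i+3\le\min\{m-1,\ x_i+4\}.$$
By the definition of $G_i$, this implies $\phi_i(\mathbf x)\in\Theta$.

*2) The unknown threshold:* Simulate the procedure for $\Theta=[\tau,\infty)$, stopping if it exceeds its time bound. Whenever it asks whether a value $v$ lies in $\Theta$, run the procedure for $(v,\infty)$. Answer "no" if the output of that run has minimum utility above $v$, and "yes" otherwise.

By the claim, every "yes" is correct. An incorrect "no" means that an inner run has found a vector of value above $v\ge\tau$. If all answers are correct, the simulation itself finds a vector of value at least $\tau$. The best of all outputs therefore satisfies (8). The total cost is at most of the order of the square of the cost of one run. ∎

### G. Proof of Theorem 6

Put $K=\lfloor\ln(1/(6\varepsilon))/\ln(2L)\rfloor\ge1$, $r=\lfloor L/4\rfloor$ and $h_k=(2L)^{-k}$. Then $\varepsilon\le h_K/6$ and
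$$\sum_{k'>k}rh_{k'}\le h_k/4\qquad(k\ge0).\tag{12}$$

*1) The hidden chain:* Divide the steps $t=1,\dots,Kr$ into $K$ consecutive levels of $r$ steps. Independently for each level, choose its users $j_t$ as a uniformly random sequence of $r$ distinct indices. If $t$ is the $l$th step of level $k$, put $s_t=(r+1-l)h_k$ and $b_t=h_k/2$. Define
$$\mathbf c^0=\mathbf 0,\qquad\mathbf c^t=\mathbf c^{t-1}-s_t\mathbf e_{j_t},\qquad\mathbf z=\mathbf c^{Kr}.$$
By (12), $\|\mathbf z\|\le1/4$.

For $\mathbf x\in\mathbb R^L$, let $\mathbf y^t=\mathbf x-\mathbf c^{t-1}$, and let $m_t$ be its $(r+1)$th smallest entry. Put
$$A_{t,i}=c_i^{t-1}+b_t+m_t,\qquad B_{t,i}=\begin{cases}c_i^{t-1}+b_t+y^t_{j_t},&i\ne j_t,\\-\infty,&i=j_t.\end{cases}$$
Starting from $F_{Kr+1,i}=z_i+\min(\mathbf x-\mathbf z)$, define backward
$$F_{t,i}=\min\{A_{t,i},\ \max\{B_{t,i},F_{t+1,i}\}\},\qquad F_i(\mathbf x)=F_{1,i}.\tag{13}$$
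The mapping $\mathbf F$ is finite, continuous and order-preserving, and $\mathbf F(\mathbf x+a\mathbf 1)=\mathbf F(\mathbf x)+a\mathbf 1$.

We need two estimates. Let $t$ belong to level $k$. For $i\ne j_t$, (12) gives
$$c_i^{t-1}-z_i\le s_t-h_k+h_k/4\le s_t-b_t.$$
At $\mathbf x=\mathbf z$ we have $y^t_{j_t}\le-s_t$, and so $B_{t,i}\le z_i$. Backward induction in (13) yields
$$\mathbf F(\mathbf z)\le\mathbf z.\tag{14}$$

Next, every user outside the $r$ users of level $k$ has $c_i^{t-1}-z_i\le h_k/4$. Hence $m_t\ge\min(\mathbf x-\mathbf z)-h_k/4$ for every $\mathbf x$. Since $\mathbf c^{t-1}\ge\mathbf z$, it follows that
$$A_{t,i}\ge z_i+\min(\mathbf x-\mathbf z)+h_K/4\qquad\text{for all }t,i.\tag{15}$$

*2) The instance:* Let $\eta=h_K/(100L)$, and define
$$\tilde{\mathbf p}=\mathbf p+\eta(1+\mathbf 1^\top\mathbf p)\mathbf 1,\qquad\mathbf T(\mathbf p)=\exp\mathbf F(\ln\tilde{\mathbf p}),\qquad u_i(\mathbf p)=p_i/T_i(\mathbf p).$$
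The mapping $\mathbf T$ is continuous and positive on $\mathbb R_+^L$, which gives (i). Raising one power raises every entry of $\tilde{\mathbf p}$, and hence every entry of $\mathbf T$. The constant term in $\tilde{\mathbf p}$ gives $\mathbf T(a\mathbf p)<a\mathbf T(\mathbf p)$ for $a>1$.

These two properties imply (ii), since $a\mathbf T(\mathbf p)<\mathbf T(a\mathbf p)\le\mathbf T(\mathbf q)$ when $0\le a<1$ and $a\mathbf p\le\mathbf q$. They also imply Assumption 1. In particular, multiplying $p_i$ alone by $a>1$ multiplies $T_i$ by less than $a$. The sum constraint satisfies Assumption 2.

Take $\mathbf q=(1+2\eta L)e^{\mathbf z}/(\mathbf 1^\top e^{\mathbf z})-2\eta\mathbf 1$. Then $\mathbf 1^\top\mathbf q=1$, the vector $\tilde{\mathbf q}$ is proportional to $e^{\mathbf z}$, and $\tilde q_i\ge1/(2L)$. By (14),
$$u_i(\mathbf q)\ge q_i/\tilde q_i\ge1-h_K/25\ge e^{-h_K/20}.\tag{16}$$
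This also shows that $\mathbf q>\mathbf 0$ and $d(\mathbf q,\mathbf 1)\le1/4+h_K/20\le1$.

*3) What an evaluation discloses:* Fix the algorithm's random choices, and let $N\le KL^2/500$ bound its number of evaluations. Append $L$ evaluations at its output, one for each user. An evaluation $u_i(\mathbf p)$ is determined by $\mathbf p$ and by $F_i(\mathbf x)$ at $\mathbf x=\ln\tilde{\mathbf p}$.

Call step $t$ *open* at $\mathbf x$ if $y^t_{j_t}<m_t$. Given $\mathbf x$ and $j_1,\dots,j_{t-1}$, at most $r$ values of $j_t$ make it open.

We maintain a disclosed prefix $j_1,\dots,j_{t-1}$, initially empty. To *test* a query $(\mathbf x,i)$, find the first step $t'\ge t$ in the level of $t$ that either has $j_{t'}=i$ or is not open. There are three outcomes.

- *Hit:* $j_{t'}=i$. Disclose $j_t,\dots,j_{t'}$.
- *Overrun:* no such $t'$ exists. Disclose the rest of the level.
- *Silence:* $j_{t'}\ne i$. Disclose nothing.

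The *length* of a hit or overrun is the number of steps it discloses. Afterward, if more than half of the current level is disclosed, we disclose its remainder without adding to the length. We then test the same query again, until there is a silence or the whole chain is disclosed.

At a silence, $B_{t',i}\ge A_{t',i}$, so $F_{t',i}=A_{t',i}$. Moreover, $A_{t,i}\le\dots\le A_{t',i}$. This holds because the bias and the $i$th entry of the center stay fixed over these steps, while the order statistic cannot decrease. Backward induction in (13) gives $F_{t,i}=A_{t,i}$. Hence $F_i(\mathbf x)$ is determined by the query and the disclosed prefix, and $F_i(\mathbf x)\ge\min_{t''\le t}A_{t'',i}$.

Suppose that the whole chain is never disclosed. Then all $L$ appended queries end in silence. Apply (15) at the output, with $i$ minimizing $\mathbf x-\mathbf z$. This gives $F_i(\mathbf x)\ge x_i+h_K/4$. By (16),
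$$u_i(\hat{\mathbf p})\le e^{-h_K/4}\le e^{-h_K/5}\min_ku_k(\mathbf q)<e^{-\varepsilon}\min_ku_k(\mathbf q).$$
It remains to bound the probability of full disclosure.

*4) Counting:* Full disclosure takes at most $N'=N+L+Kr$ tests, and it requires a total length of at least $Kr/2$. A *record* lists the positions of the hits and overruns among the tests, together with their types and lengths.

Fix a record. On the event that it occurs, the query at each listed test is a fixed function of the indices disclosed earlier, because the answers at silences are determined by those indices. Condition on these indices alone. Each successive step is then open with conditional probability at most $r/(L-r+1)\le1/3$. It carries a prescribed user with conditional probability at most $4/(3L)$.

The probability of the record is therefore at most a product with one factor per listed test. The factor is $3^{-(\ell-1)}\cdot4/(3L)$ for a hit of length $\ell$, and $3^{-\ell}$ for an overrun of length $\ell$. The length of an overrun is determined by the earlier entries of the record, and it is at least $r/2$.

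Weight each factor by $2^\ell$. For $L\ge256$, the sum over the possibilities at one listed test is at most
$$\frac{4}{3L}\sum_{\ell\ge1}\frac{2^\ell}{3^{\ell-1}}+\Big(\frac23\Big)^{r/2}\le\frac8L+\frac1L=\frac9L.$$
Summing over records of total length at least $Kr/2$, we obtain
$$\Pr(\text{full disclosure})\le2^{-Kr/2}\sum_{a\ge0}\binom{N'}{a}\Big(\frac9L\Big)^a\le2^{-Kr/2}e^{9N'/L}.$$

Since $256\le L\le5r$ and $r\ge64$,
$$\frac{9N'}{L}\le\Big(0.09+\frac9{64}+\frac9{256}\Big)Kr<0.266\,Kr.$$
The probability is thus at most $e^{-0.08Kr}<0.01$. Averaging over the algorithm's random choices shows that some fixed chain has the property stated in the theorem. ∎
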